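# Exact quantiles from finitely many atoms in normalized generalized gamma mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixtures of an arbitrary kernel on the positive reals whose mixing measure is a normalized generalized gamma process. Argiento, Guglielmi and Pievatolo showed that, at almost every level, the quantiles of the truncated mixture converge in probability as the number of atoms grows. We construct a different truncation, with a few corrected weights, for which convergence becomes equality at a finite stopping time. For one prescribed quantile, the only assumption is that the kernels do not share a common quantile at that level, and the number of random draws has a stretched exponential tail. Several quantiles can be matched jointly, together with values of the distribution function and of the density, under an integrability condition and a linear independence condition. The cost is then almost surely finite. An example shows that, already for two quantiles, no general tail bound is possible when the atoms are drawn independently from the base measure. The construction applies a priori and, given the usual latent variables, a posteriori.

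**Keywords:** Bayesian nonparametrics, Bernoulli factory, exact simulation, mixture models, random quantiles.

**AMS Subject Classification:** 62F15, 60G57, 65C10.

## 1 Introduction

This paper concerns the simulation of functionals of a random mixture distribution $G_P(v)=\int K(v;\theta)P(d\theta)$, with density $g_P$, when $P$ is a normalized generalized gamma (NGG) process of index $\sigma\in[0,1)$. A credible interval for a quantile of $G_P$ requires the law of that quantile, which depends on infinitely many atoms.

Following Gelfand and Kottas (2002), Argiento, Guglielmi and Pievatolo (2008) replace $P$ by the normalization $P_M$ of its $M$ largest jumps. Their Propositions 1–4 state that, for any kernel,

- $g_{P_M}\to g_P$ almost surely in $L^1$, and pointwise in mean;
- the $L^1$ error is at most twice the discarded mass;
- quantiles converge in probability at almost every level.

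For $\sigma>0$ the discarded mass is of order $M^{1-1/\sigma}$.

Later work quantifies the error of this and other truncations; see Arbel and Prünster (2017), Campbell, Huggins, How and Broderick (2019), and Lee, Miscouridou and Caron (2023). Random stopping gives a prescribed total variation error, as in Muliere and Tardella (1998) for the Dirichlet process and Arbel, De Blasi and Prünster (2019) for the Pitman–Yor process. In all these schemes the simulated quantile remains an approximation.

Exact methods exist for other targets. Observations from the mixture can be drawn retrospectively (Papaspiliopoulos and Roberts, 2008). Mena, Merkatas, Nicoleris and Rodríguez (2026) write $P$ as an average of finite measures, but a quantile of one of these measures need not have the law of the quantile of $G_P$. For linear functionals of Dirichlet and Poisson–Dirichlet processes there are samplers based on coupling from the past (Guglielmi, Holmes and Walker, 2002; James, Lijoi and Prünster, 2008; Devroye and James, 2011). A quantile is the root of a random equation involving a continuum of linear functionals, and we know of no earlier exact method for it with a general kernel.

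Here the truncation error of the quantiles is removed. Fix finitely many quantiles and linear functionals, subject to the integrability and independence conditions of Section 2.2. We build finitely supported probabilities $\hat P_M$ and a stopping time $N$ such that, for all $M\ge N$, these functionals take the same values at $\hat P_M$ and at $P$. The $L^1$ convergence of the density is retained, with a computable bound of order $M^{1-1/\sigma}$ when $\sigma>0$. The kernel density need not be continuous, positive or bounded.

We also find that one quantile and two quantiles behave differently. For a single nondegenerate quantile, the cost has moments of every order, whatever the kernel. For two, there are models in which every exact finite representation on i.i.d. atoms from the base measure needs a number of atoms with an arbitrarily heavy tail.

The idea is to leave a few weights undetermined. Given everything else, the quantiles then have a density of Kac–Rice type (see Azaïs and Wschebor, 2009). Its Jacobian factor is essentially the mixture density itself, which cannot be evaluated but can be sampled, so we use it as the proposal of a rejection sampler. The acceptance step combines known devices: converging bounds (Devroye, 1986), coins from unbiased estimators (Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts, 2011), and Poisson thinning (Beskos, Papaspiliopoulos and Roberts, 2006).

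Section 2 fixes the model and Section 3 gives the series we use. The algorithm is in Section 4 and the results are in Section 5. Proofs are collected in the Appendix.

## 2 Mixtures driven by NGG processes

### 2.1 The prior and the posterior

Let $\Theta$ be a Polish space. A kernel is a jointly measurable family $k(v;\theta)$ of probability densities on $(0,\infty)$. Its distribution function $K(\cdot;\theta)$ is regarded as a continuous function on $[0,\infty]$. We write $k(v)$ and $K(v)$ for the corresponding functions of $\theta$, and $\lambda(f)=\int f\,d\lambda$. Thus
$$G_P(v)=P(K(v)),\qquad g_P(v)=P(k(v)),\qquad Q_p(G_P)=\inf\{v:G_P(v)\ge p\}.$$

Let $0\le\sigma<1$, $\kappa>0$ and $\omega\ge0$, with $\omega>0$ if $\sigma=0$. Let $P_0$ be a probability on $\Theta$. A generalized gamma measure (Brix, 1999) is the sum of $s\delta_\theta$ over a Poisson process with intensity $\kappa\rho_\omega(s)\,ds\,P_0(d\theta)$, where
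$$\rho_\omega(s)=s^{-1-\sigma}e^{-\omega s}/\Gamma(1-\sigma).$$
Throughout,
$$\mu=\nu_0+\text{a generalized gamma measure},\qquad P=\mu/\mu(\Theta),\tag{1}$$
where $\nu_0$ is a fixed finite measure with finite support.

The NGG prior is the case $\nu_0=0$. The posterior also has the form (1), conditionally on the latent sample from $P$, an auxiliary variable $u$, and the jumps at the distinct sampled values. These jumps make up $\nu_0$, and $\omega$ is replaced by $\omega+u$ (James, Lijoi and Prünster, 2009).

### 2.2 The functionals

Fix levels $0<p_1<\dots<p_b<1$, with $b\ge1$, and measurable functions $f_1,\dots,f_a$, with $a\ge0$. If $a\ge1$ we take $f_1\equiv1$. The choices $f_i=K(v)$ and $f_i=k(v)$ give $G_P(v)$ and $g_P(v)$. Put $d=a+b$. For a nonzero finite measure $\lambda$, let $Q(\lambda)$ be the vector of the $b$ quantiles of the mixture with mixing probability $\lambda/\lambda(\Theta)$.

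**(A1)** There is a measurable $F\ge1$ with $|f_i|\le F$ for all $i$, such that $P_0(F^\sigma)<\infty$ if $\sigma>0$, and $P_0(\log F)<\infty$ if $\sigma=0$.

When only quantiles and values of $G_P$ are wanted, take $F\equiv1$. Define $\tilde P_0=F^\sigma P_0/P_0(F^\sigma)$ and, for $q\in[0,\infty]^b$,
$$\Psi_q=\big(f_1,\dots,f_a,\;K(q_1)-p_1,\dots,K(q_b)-p_b\big),\qquad 
\Delta(q)=\min_{|w|_1=1}\tilde P_0\big(|w\cdot\Psi_q|/F\big).$$
Then $0\le\Delta\le1$, and $\Delta(q)>0$ exactly when the components of $\Psi_q$ are linearly independent modulo $P_0$-null sets.

**(A2)** $\Delta(Q(\mu))>0$ almost surely.

Below, $|\cdot|$ is the maximum norm on vectors and $\|\cdot\|$ is the induced matrix norm.

## 3 Simulation of the trajectories

Let $h(x)=e^{-1/x}$ for $x>0$ and $h(x)=0$ otherwise. Let $\xi$ have density
$$\varphi(z)=h(z-\tfrac12)\,h(1-z)/c_\varphi$$
on $(\frac12,1)$, where $c_\varphi$ is the normalizing constant. Put $\tilde\kappa=\kappa P_0(F^\sigma)/\mathbb E\xi^\sigma$. Take, independently,

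- the points $B_1,B_2,\dots$ of a Poisson process with intensity $\tilde\kappa\rho_\omega$, in size-biased order;
- i.i.d. locations $\tau_j\sim\tilde P_0$;
- i.i.d. marks $\xi_j\sim\varphi$.

Set
$$J_j=B_j\xi_j/F(\tau_j),\qquad R_n=\sum_{j>n}B_j,\qquad V_j=B_j/R_{j-1}.$$
Note that $J_j\le B_j$ and $J_j|\Psi_q(\tau_j)|\le B_j$. The next lemma is the usual scaling property of stable series, with a correction for the tilt.

**Lemma 1.** *Under (A1), the measure*
$$\frac{\kappa}{\mathbb E\xi^\sigma}\,\mathbb E\big[\xi^\sigma\{\rho_\omega(s)-\rho_{\omega F(\theta)/\xi}(s)\}\big]\,ds\,P_0(d\theta)\tag{2}$$
*is nonnegative and finite. Let $\nu$ be $\nu_0$ plus the sum of $s\delta_\theta$ over an independent Poisson process with intensity (2). Then $\mu^\circ=\nu+\sum_jJ_j\delta_{\tau_j}$ has the law of $\mu$ in (1).*

Write $\mu_n=\nu+\sum_{j\le n}J_j\delta_{\tau_j}$. We use the following standard facts (Perman, Pitman and Yor, 1992; Pitman, 2003).

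- If $\sigma=0$, the $V_j$ are i.i.d. beta$(1,\kappa)$, independent of the gamma variable $R_0$.
- If $\sigma>0$ and $\omega=0$, the $V_j$ are independent beta$(1-\sigma,j\sigma)$, and $R_0$ has a stable density $s_\sigma$.
- If $\sigma>0$ and $\omega>0$, the law of $(B_j)$ has the bounded density $\exp(\tilde\kappa\omega^\sigma/\sigma-\omega R_0)$ with respect to its law for $\omega=0$.
- If $\sigma>0$, then $(R_n)$ is a Markov chain. Given $R_n=r$, the density of $R_{n+1}$ is proportional to $(r-x)^{-\sigma}s_\sigma(x)$ on $(0,r)$.

Exact samplers for $R_0$ and for this transition, which is the stable undershoot law, are given by Devroye (2009) and by González Cázares, Lin and Mijatović (2023). The triples $(B_j,\tau_j,\xi_j)$ can therefore be generated one at a time, with $R_n$ known at each stage.

Suppose that $n'\ge n$ triples have been generated. A *pick beyond $n$* returns each $j\in\{n+1,\dots,n'\}$ with probability $B_j/R_n$. With the remaining probability it generates triple $n'+1$ and returns that one. Since the order is size-biased, given the unordered set of triples and the past, the pick selects among all triples other than the first $n$ with probabilities proportional to $B$.

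## 4 Algorithm for exact functionals

### 4.1 Choice of the adjustable atoms

For $n=d,2d,\dots$ let $I_n=\{n+1,\dots,n+d\}$ and
$$D_{n,i}=\{v\in[0,\infty]:|\mu_n(K(v)-p_i)|\le R_n\},\qquad i=1,\dots,b.$$
These are closed intervals. Their product $D_n$ contains $Q(\mu_n+\lambda')$ for every measure $\lambda'\ge0$ of mass at most $R_n$. Let $q_n^-$ and $q_n^+$ be its lower and upper corners.

Let $X_n(q)$ be the $d\times d$ matrix with columns $\Psi_q(\tau_j)/F(\tau_j)$, $j\in I_n$. Let $o_n$ be the sum of the entries of $X_n(q_n^+)-X_n(q_n^-)$, and put
$$\eta_n=|\det X_n(q_n^-)|-d!\,o_n .$$
Define $m$ as the first $n\in\{d,2d,\dots\}$ such that
$$n^2\,\eta_n\min_{j\in I_n}B_j\ \ge\ d!\,R_n.\tag{3}$$
This test does not use the marks $\xi_j$, $j\in I_n$. The marks of the successful block are never read.

Put $I=I_m$, $D=D_m$, $\Lambda=m^2/R_m$ and $A(q)=X_m(q)\,\mathrm{diag}(B_j:j\in I)$. The entries of $X_m(q)$ are nondecreasing in $q$ and lie in $[-1,1]$, and the cofactors of a matrix with entries in $[-1,1]$ are bounded by $(d-1)!$. Changing one entry at a time gives $|\det X_m(q)|\ge\eta_m$ on $D$. Cramer's rule and (3) then give
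$$\|A(q)^{-1}\|\le\Lambda,\qquad |\det A(q)|\ge\Lambda^{-d}\qquad(q\in D).\tag{4}$$

Let $\mathcal G$ be generated by $m$, $\nu$, the first $m$ triples, the pairs $(B_j,\tau_j)_{j\in I}$, and the *unordered* set of triples with index above $m+d$. The marks in $I_n$ are independent of all the other variables, and $\{m=n\}$ is determined by those other variables. Hence, given $\mathcal G$, the vector $(\xi_j)_{j\in I}$ has density $\phi(z)=\prod_j\varphi(z_j)$, and the later triples are in size-biased order.

### 4.2 The conditional law of the functionals

Define the $\mathcal G$-measurable objects
$$\lambda=\nu+\sum_{j\notin I}J_j\delta_{\tau_j},\qquad 
\mu^z=\lambda+\sum_{j\in I}z_j\frac{B_j}{F(\tau_j)}\delta_{\tau_j}.$$
Write $f=(f_1,\dots,f_a)$ and $D'=\{\ell\in\mathbb R^a:|\ell-\mu_m(f)|\le R_m\}$. If $a=0$, the coordinate $\ell$ is absent. For $(\ell,q)\in D'\times D$, the equation $\mu^z(\Psi_q)=(\ell,0)$ has the unique solution
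$$Z=Z(\ell,q)=A(q)^{-1}\{(\ell,0)-\lambda(\Psi_q)\}.\tag{5}$$

**Lemma 2.** *Fix $\mathcal G$ and let $z$ have density $\phi$. Then $(\ell,q)=(\mu^z(f),Q(\mu^z))$ satisfies $Z(\ell,q)=z$, and has on $D'\times D$ the density*
$$\pi(\ell,q)=\frac{\phi(Z)}{|\det A(q)|}\prod_{i=1}^b\mu^Z(k(q_i)).$$

### 4.3 Sampling from $\pi$

Repeat the following trial until one is accepted, keeping all the triples generated so far.

**a.** Draw $\ell$ uniformly from $D'$.

**b.** For each $i=1,\dots,b$, draw a label $j_i$ and a point $q_i$ as follows.

- With probability $2/3$, set $j_i=0$, draw $s$ uniformly from $(-R_m,R_m)$, and let $q_i$ be the smallest solution of $\mu_m(K(v)-p_i)=s$. Reject if there is none.
- With probability $1/3$, let $j_i$ be a pick beyond $m$ and draw $q_i$ from $k(\cdot;\tau_{j_i})$. Reject if $q_i\notin D_{m,i}$.

**c.** With $Z=Z(\ell,q)$, accept with probability
$$\frac1{\Lambda^d|\det A(q)|}\ \prod_{j\in I}h(Z_j-\tfrac12)\,h(1-Z_j)\ \prod_{i=1}^bw_{j_i}.\tag{6}$$
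Here $w_0=1$, $w_j=Z_j/F(\tau_j)$ for $j\in I$, and $w_j=\xi_j/F(\tau_j)$ for $j>m+d$.

The vector $Z$ depends on infinitely many atoms, so step **c** must be carried out without computing it. For $n\ge m+d$ put
$$\lambda_n=\nu+\sum_{j\le n,\ j\notin I}J_j\delta_{\tau_j},\qquad r_n=\Lambda R_n,$$
and let $Z^{(n)}$ be (5) with $\lambda_n$ in place of $\lambda$. A *probe at level $n$* is the vector $\tilde Z$ obtained from (5) on replacing $\lambda$ by $\lambda_n+(R_n/B_j)J_j\delta_{\tau_j}$, where $j$ is a fresh pick beyond $n$. By (4),
$$|Z^{(n+1)}-Z^{(n)}|\le r_n-r_{n+1},\qquad |\tilde Z-Z^{(n)}|\le r_n,\qquad \mathbb E(\tilde Z\mid\mathcal G,\text{past})=Z.\tag{7}$$

Let $x$ be $Z_j-\frac12$ or $1-Z_j$. Let $x_n$ and $\tilde x$ be the same expression in $Z^{(n)}$ and $\tilde Z$, and put $u_n=x_n+r_n$. The *$h$-coin* for $x$ draws a standard exponential variable $Y$, starts with $n$ equal to the number of triples generated so far, and proceeds as follows.

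1. If $u_nY\le1$, return 0.
2. If $u_n<4r_n$, generate the next triple, increase $n$ by one, and go to 1.
3. Keep $n$ fixed and form a Poisson$(1/u_n)$ number of groups. Their sizes are independent, equal to $l\ge1$ with probability $2^{-l}$. For each member of each group, take a probe at level $n$ and toss a coin with heads probability $2(1-\tilde x/u_n)$. Return 0 if some group shows only heads, and return 1 otherwise.

**Lemma 3.** *The $h$-coin stops almost surely. Given $\mathcal G$ and the past, it returns 1 with probability $h(x)$. If it returns 1, then $x_n-r_n>0$ at its final level and at all higher levels.*

To perform step **c**, toss the $2d$ $h$-coins in turn, rejecting at the first 0. If all return 1, then by Lemma 3 every probe at the current level lies in $(\frac12,1)^d$. Each factor $Z_j$ in (6) is then realized by a fresh probe and a coin of probability $\tilde Z_j$. The remaining factors are known.

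### 4.4 The output

Let $(\ell,q)$ be the accepted point. Let $N$ be the number of triples generated up to acceptance. Let $S\ge N$ be the total number of random draws up to then, counting each triple and each atom of $\nu-\nu_0$ as one draw. For $M\ge N$ define
$$\hat\mu_M=\lambda_M+\sum_{j\in I}Z_j^{(M)}(\ell,q)\frac{B_j}{F(\tau_j)}\delta_{\tau_j},\qquad 
\hat P_M=\frac{\hat\mu_M}{\hat\mu_M(\Theta)}.\tag{8}$$
By Lemma 3, $Z^{(M)}\in(\frac12,1)^d$. Thus $\hat P_M$ is a probability, obtained by truncating the series after $M$ terms and correcting $d$ weights. It uses no triple beyond the $M$th.

## 5 Exact inference for functionals

**Theorem 1.** *Let $k$ be any kernel and assume (A1) and (A2). Then $S<\infty$ almost surely. On the same probability space there are $\mu$ and $P$, distributed as in (1), with the following properties.*

*(i) Almost surely, for every $M\ge N$,*
$$Q_{p_i}(G_{\hat P_M})=Q_{p_i}(G_P)\quad(i\le b),\qquad \hat P_M(f_i)=P(f_i)\quad(i\le a).$$

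*(ii) Almost surely, for every $M\ge N$,*
$$\sup_v|G_{\hat P_M}(v)-G_P(v)|\le\|g_{\hat P_M}-g_P\|_{L^1}\le8r_M .$$
*The known quantity $r_M$ is almost surely $O(M^{1-1/\sigma})$ if $\sigma>0$, and $O(\{\kappa/(\kappa+1)\}^M)$ if $\sigma=0$.*

*(iii) For every $\delta\in(0,1]$ and $s\ge1$,*
$$\mathbb P\big(S>s,\ \Delta(Q(\mu))\ge\delta\big)\le C\exp(-cs^\gamma),\qquad 
\gamma=\min\Big\{\frac1{2d+2},\frac{1-\sigma}{1+2\sigma}\Big\}.$$
*The constants $c,C>0$ depend only on $\sigma,\kappa,\omega,d,\delta$ and the law of $F$ under $P_0$.*

For a single quantile the restriction on $\Delta$ in (iii) disappears.

**Corollary 1.** *Let $k$ be any kernel and $p\in(0,1)$. Suppose there is no $v$ with $K(v;\theta)=p$ for $P_0$-almost every $\theta$. Then*
$$\delta_p=\min_{v\in[0,\infty]}P_0(|K(v)-p|)>0 .$$
*With $a=0$, $b=1$ and $F\equiv1$, conclusions (i) and (ii) hold, and $\mathbb P(S>s)\le C\exp(-cs^\gamma)$. The constants depend only on $\sigma,\kappa,\omega$ and $\delta_p$. In particular, $S$ has moments of every order.*

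*If such a $v$ exists and $\nu_0=0$, then $Q_p(G_P)$ is almost surely equal to the smallest such $v$.*

The next corollary covers the model of Argiento *et al.* (2008), whose base measure is a product of two gamma laws.

**Corollary 2.** *Let $k(\cdot;\theta)$ be the gamma density with shape $\vartheta_1$ and rate $\vartheta_2$. Let $P_0$ be absolutely continuous on $(0,\infty)^2$, with $\int\vartheta_1\,dP_0<\infty$. Then (A1) and (A2) hold for any finite nonempty set of quantiles, together with any finite sets of values $G_P(v)$ and $g_P(v)$, $0<v<\infty$.*

*If moreover $P_0$ has compact support and $a=0$, then $\mathbb P(S>s)\le C\exp(-cs^\gamma)$, with constants depending on the model and the levels.*

When $F\equiv1$ and $\nu_0=0$, all the locations generated by the algorithm are i.i.d. from $P_0$, as in the usual truncations. Within this class of methods, Corollary 1 has no analogue for two quantiles.

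**Proposition 1.** *Fix $\sigma,\kappa,\omega$ and a sequence $\beta_n\downarrow0$. Take $\nu_0=0$, $a=0$ and $(p_1,p_2)=(\frac14,\frac34)$. There are a kernel and a base measure $P_0$ satisfying (A2) with the following property. Let $\tau_1,\tau_2,\dots$ be i.i.d. from $P_0$, let $N'$ be any random integer, and let $P'$ be any random probability supported on $\{\tau_1,\dots,\tau_{N'}\}$. If $Q(P')$ has the law of $Q(P)$, then $\mathbb P(N'>n)\ge\beta_n$ for infinitely many $n$.*

**Remark 1.** By Section 2.1, Theorem 1 gives exact posterior draws of the functionals conditionally on the latent variables. The constants in (iii) then depend on $u$, but not on $\nu_0$. The error of any Markov chain used to sample the latent variables is a separate matter.

**Remark 2.** If the whole of $P$ were known, a finite measure with the same linear functionals could be found by Carathéodory's theorem. The content of Theorem 1 is that (8) is produced from finitely many draws, at a time the algorithm recognizes.

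**Remark 3.** Exactness is meant in real arithmetic, with exact evaluation and inversion of the distribution functions of finite mixtures. The constants and the exponent $\gamma$ have not been optimized, and we make no claim about practical running times.

## Appendix

The constants $c,C>0$ may change from line to line. In Lemma 5 and Theorem 1 they depend only on the quantities listed in Theorem 1(iii).

**Proof of Lemma 1.** Put $y=F(\theta)/\xi\in[1,2F(\theta)]$. The image of $\rho_\omega(s)\,ds$ under $s\mapsto s/y$ is $y^{-\sigma}\rho_{\omega y}(s)\,ds$. By the marking and mapping theorems, the points $(J_j,\tau_j)$ form a Poisson process with intensity
$$\tilde\kappa\,\mathbb E[y^{-\sigma}\rho_{\omega y}(s)]\,ds\,\tilde P_0(d\theta)
=\frac{\kappa}{\mathbb E\xi^\sigma}\,\mathbb E[\xi^\sigma\rho_{\omega y}(s)]\,ds\,P_0(d\theta).$$
Adding (2) gives $\kappa\rho_\omega(s)\,ds\,P_0(d\theta)$. The difference $\rho_\omega-\rho_{\omega y}$ is nonnegative. Its integral is $\omega^\sigma(y^\sigma-1)/\sigma$ if $\sigma>0$, and $\log y$ if $\sigma=0$. So (2) is finite by (A1). □

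**Proof of Lemma 2.** For $z\in(\frac12,1)^d$ we have $\mu^z\ge\mu_m$ and $(\mu^z-\mu_m)(F)\le R_m$. Hence $(\ell,q)\in D'\times D$. Continuity of the mixture distribution function gives $\mu^z(\Psi_q)=(\ell,0)$, that is, $Z(\ell,q)=z$.

Since $k$ is only measurable, we change coordinates before differentiating. Let $\bar\mu=\mu^{(1,\dots,1)}$, $H(v)=\bar\mu(K(v))$ and $H'(v)=\bar\mu(k(v))$. Put $v(t)=\min\{v:H(v)=t\}$ for $0\le t\le\bar\mu(\Theta)$. The image of Lebesgue measure under $v(\cdot)$ is $H'(v)\,dv$. Therefore, for any measure $0\le\lambda'\le\bar\mu$,
$$\lambda'\big(K(v(t))\big)=\int_0^t\frac{\lambda'(k(v(s)))}{H'(v(s))}\,ds,\tag{9}$$
and the integrand lies in $[0,1]$ almost everywhere.

Apply (9) to $\lambda$ and to each atom of the block $I$. Each $D_{m,i}$ is a union of level sets of $H$, because $\mu_m\le\bar\mu$. Together with (4), this shows that
$$\bar Z(\ell,t)=Z\big(\ell,v(t_1),\dots,v(t_b)\big)$$
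is Lipschitz on the box $D'\times\prod_iH(D_{m,i})$.

For $z\in(\frac12,1)^d$ we have $\bar\mu/2\le\mu^z\le\bar\mu$, so $\mu^z(K(\cdot))$ and $H$ have the same level sets. Consequently $\bar Z(\ell,t)=z$ has exactly one solution. At that solution $\ell=\mu^z(f)$ and $(v(t_i))_i=Q(\mu^z)$.

Write $q_i=v(t_i)$ and differentiate the identity $\mu^{\bar Z}(\Psi_q)=(\ell,0)$, using (9). Almost everywhere,
$$A(q)\,\nabla\bar Z=\mathrm{diag}\Big(1,\dots,1,-\frac{\mu^{\bar Z}(k(q_1))}{H'(q_1)},\dots,-\frac{\mu^{\bar Z}(k(q_b))}{H'(q_b)}\Big).$$
By the area formula for Lipschitz maps (Evans and Gariepy, 1992, Section 3.3), the solution $(\ell,t)$ has density
$$\phi(\bar Z)\,|\det\nabla\bar Z|=\pi(\ell,q)\Big/\prod_iH'(q_i).$$
Taking the image under $t_i\mapsto v(t_i)$ gives $\pi$. □

**Proof of Lemma 3.** By (7), $u_n=x_n+r_n$ decreases to $x$ and $x_n-r_n$ increases to $x$. Let $n^*$ be the first level, from the starting one onwards, with $u_n\ge4r_n$. It does not depend on $Y$. If it is finite, then $x_{n^*}-r_{n^*}\ge u_{n^*}/2>0$. This proves the last assertion. Since $r_n\to0$, it also shows that $n^*<\infty$ if and only if $x>0$.

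If $x\le0$, then eventually $u_nY\le1$, and the coin returns 0.

Let $x>0$ and $u=u_{n^*}$. Condition on $\mathcal G$, the past and the first $n^*$ triples. Step 3 is reached with probability $e^{-1/u}$. There every probe satisfies $\tilde x\in[u/2,u]$, so the tosses are well defined. By (7) they are independent, with heads probability $2(1-x/u)$. A group shows only heads with probability
$$\sum_{l\ge1}(1-x/u)^l=u/x-1 .$$
By Poisson thinning, no group does so with probability $\exp(1/u-1/x)$. The product of the two probabilities is $h(x)$. □

**Lemma 4.** *The following hold for integers $t\ge1$.*

*(a) There is $n_t\le Ct^{(1+2\sigma)/(1-\sigma)}$ such that $\mathbb P(R_{n_t}>R_t/(4t^3))\le Ce^{-t}$.*

*(b) Let $\chi_j\ge0$ be i.i.d., independent of $(B_j)$, with $\mathbb P(\chi_j\ge c_1)\ge c_1>0$. Then $\mathbb P(\sum_{j\le t/2}V_j\chi_j\le2)\le Ce^{-ct}$, with constants depending also on $c_1$.*

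*(c) There is $c_2>0$ such that, outside an event of probability $Ce^{-ct}$, at least $ct$ multiples $n$ of $d$ in $[t/2,t]$ satisfy $\min_{j\in I_n}B_j\ge c_2R_n/n$.*

*(d) Almost surely, $R_n=O(n^{1-1/\sigma})$ if $\sigma>0$, and $R_n=O(\{\kappa/(\kappa+1)\}^n)$ if $\sigma=0$.*

*Proof.* By the bounded change of measure in Section 3, we may assume that the $V_j$ are independent beta variables.

(a) For $\sigma>0$,
$$\mathbb E(1-V_j)^t=\prod_{i=0}^{t-1}\frac{j\sigma+i}{j\sigma+i+1-\sigma}\le\exp\Big\{-\frac{t(1-\sigma)}{j\sigma+t}\Big\}.$$
For $n>t$ we have $\sum_{j=t+1}^n(j\sigma+t)^{-1}\ge\sigma^{-1}\log\{n\sigma/(3t)\}$. Hence
$$\mathbb E(R_n/R_t)^t\le\{3t/(n\sigma)\}^{t(1-\sigma)/\sigma}.\tag{10}$$
Markov's inequality gives the claim once $n\ge(3t/\sigma)(4et^3)^{\sigma/(1-\sigma)}$. For $\sigma=0$, use $\mathbb E(R_n/R_t)=\{\kappa/(\kappa+1)\}^{n-t}$.

For (b) and (c), note that there is $c_0>0$ with $\mathbb P(c_0/j\le V_j\le\frac12)\ge c_0$ for all $j$. Indeed, each $V_j$ has a positive density on $(0,1)$. If $\sigma>0$, then $jV_j$ converges in law to a gamma variable, and if $\sigma=0$ the $V_j$ are identically distributed.

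(b) The events $\{V_j\ge c_0/j,\ \chi_j\ge c_1\}$ are independent, each with probability at least $c_0c_1$. By Hoeffding's inequality, outside an event of probability $Ce^{-cs}$, at least $c_0c_1s/4$ of those with $s/2<j\le s$ occur. These indices contribute at least $(c_0c_1)^2/4$ to the sum. Apply this to $s=t/2,t/4,\dots$, using a fixed number of ranges larger than $8/(c_0c_1)^2$.

(c) If $c_0/j\le V_j\le\frac12$ for all $j\in I_n$, then $\min_{j\in I_n}B_j\ge c_02^{-d}R_n/n$. These events are independent across blocks and have probability at least $c_0^d$. Apply Hoeffding's inequality.

(d) The ratio of $R_n/R_1$ to its mean is a nonnegative martingale, so it is almost surely bounded. The mean is bounded by (10) with $t=1$, or by the formula for $\sigma=0$. □

**Lemma 5.** *For $\delta\in(0,1]$ and integers $t\ge1$,*
$$\mathbb P\big(m>t,\ \Delta(Q(\mu^\circ))\ge\delta\big)\le Ce^{-ct}.$$

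*Proof.* For an interval $U$ write $K(U;\theta)=\int_Uk(v;\theta)\,dv$ and $\tilde G(U)=\int K(U;\theta)\tilde P_0(d\theta)$. Put $\alpha=(\delta/4)^d$ and fix an integer $L\ge8d^2d!/\alpha^2$. Since $\tilde G$ has no atoms, $[0,\infty]$ can be partitioned into $L$ intervals of $\tilde G$-mass $1/L$.

*The intervals $D_{n,i}$ become small.* For a cell $U$ of the partition, put $\chi_j=K(U;\tau_j)/(2F(\tau_j))$. The variable $K(U;\tau_j)$ lies in $[0,1]$ and has mean $1/L$, so it is at least $1/(2L)$ with probability at least $1/(2L)$. Thus Lemma 4(b) applies, with $c_1$ depending only on $L$ and the law of $F$ under $\tilde P_0$. Outside an event of probability $Ce^{-ct}$, for every cell $U$ and every $n\ge t/2$,
$$\mu_n(K(U))\ge\sum_{j\le t/2}B_j\chi_j\ge R_n\sum_{j\le t/2}V_j\chi_j>2R_n .$$
On the other hand, $\mu_n(K(D_{n,i}))\le2R_n$ by definition. So $D_{n,i}$ contains no cell, and $\tilde G(D_{n,i})\le2/L$.

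The definition of $\Delta$ gives
$$|\Delta(q)-\Delta(q')|\le\max_i\tilde G\big([q_i\wedge q_i',\,q_i\vee q_i']\big).\tag{11}$$
Moreover $Q(\mu^\circ)\in D_n$ and $2/L\le\delta/2$. Hence, on $\{\Delta(Q(\mu^\circ))\ge\delta\}$ and outside the exceptional event, all the events
$$\Omega_n=\Big\{\max_i\tilde G(D_{n,i})\le2/L,\ \ \Delta(q_n^-)\ge\delta/2\Big\},\qquad n\ge t/2,$$
occur.

*A fresh block succeeds with probability bounded below.* Let $\mathcal F_n$ be generated by $\nu$, the whole sequence $(B_j)$, and $(\tau_j,\xi_j)_{j\le n}$. The event $\Omega_n$ and the box $D_n$ are $\mathcal F_n$-measurable, while the locations in $I_n$ are independent of $\mathcal F_n$. Condition on $\mathcal F_n$ and suppose that $\Omega_n$ occurs.

Reveal the columns of $X_n(q_n^-)$ one at a time. Before revealing a column $y$, choose $w$ orthogonal to the earlier columns, with $|w|_1=1$. The variable $|w\cdot y|$ lies in $[0,1]$ and has mean at least $\delta/2$. It is therefore at least $\delta/4$ with probability at least $\delta/4$. In that case $y$ is at Euclidean distance at least $\delta/4$ from the span of the earlier columns. It follows that $|\det X_n(q_n^-)|\ge\alpha$ with probability at least $\alpha$.

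Also $\mathbb E(o_n\mid\mathcal F_n)\le2d^2/L$, so $d!\,o_n>\alpha/2$ has conditional probability at most $\alpha/2$. Thus
$$\mathbb P(\eta_n\ge\alpha/2\mid\mathcal F_n)\ge\alpha/2\qquad\text{on }\Omega_n.\tag{12}$$

*Conclusion.* The indices $n$ supplied by Lemma 4(c) are determined by $(B_j)$. For $t$ larger than a constant, any such $n$ with $\eta_n\ge\alpha/2$ satisfies (3). Since $\eta_n$ is $\mathcal F_{n+d}$-measurable, successive conditioning in (12) shows that $\Omega_n\cap\{\eta_n<\alpha/2\}$ occurs at all of these indices with probability at most $(1-\alpha/2)^{ct}$. Adding the exceptional probabilities proves the lemma. □

**Proof of Theorem 1.** By (A2) and Lemma 5, applied with $\delta=1,\frac12,\frac13,\dots$, we have $m<\infty$ almost surely.

*(i)* Condition on $\mathcal G$ and on the earlier trials. In step **b**, the pair $(j_i,q_i)$ has on $D_{m,i}$ the subprobability density $\mu_m(k(q_i))/(3R_m)$ for the label 0. For each triple $j$ beyond the first $m$, it has density $B_jk(q_i;\tau_j)/(3R_m)$. These pairs are conditionally independent when the labels are identified with the triples they select.

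By Lemma 3 and (7), the successive coins accept with probability (6). When $Z\in(\frac12,1)^d$,
$$\mu_m(k(q_i))+\sum_{j>m}B_jw_jk(q_i;\tau_j)=\mu^Z(k(q_i)).$$
Summing over the labels, the subprobability density of an accepted $(\ell,q)$ is
$$\frac{c_\varphi^d}{(2R_m)^a(3R_m)^b\Lambda^d}\,\pi(\ell,q)=\frac{c_\varphi^d}{2^a3^bm^{2d}}\,\pi(\ell,q).\tag{13}$$
By Lemma 2, $\pi$ is a probability density. So, given $\mathcal G$, the number of trials is geometric and the accepted point has density $\pi$. In particular $S<\infty$.

For the accepted point define $z=Z(\ell,q)$ and $\mu=\mu^z$. By Lemma 2, $z$ has conditional density $\phi$, and $(\ell,q)=(\mu(f),Q(\mu))$ almost surely. The measure $\mu^\circ$ is the same function of $\mathcal G$ and $(\xi_j)_{j\in I}$, and these marks also have conditional density $\phi$. Hence
$$(m,\mu)\ \overset d=\ (m,\mu^\circ),\tag{14}$$
and $\mu$ has the law (1).

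By construction $\hat\mu_M(\Psi_q)=(\ell,0)$. Since $f_1\equiv1$ when $a\ge1$, this gives $\hat P_M(f_i)=P(f_i)$. It also gives $G_{\hat P_M}(q_i)=p_i$.

It remains to check that $G_{\hat P_M}(v)<p_i$ for $v<q_i$. If $j_i=0$, this holds because $\hat\mu_M\ge\mu_m$ and $q_i$ was chosen as a smallest solution. Otherwise $q_i$ was drawn from $k(\cdot;\tau_{j_i})$, so almost surely $K(v;\tau_{j_i})<K(q_i;\tau_{j_i})$ for all $v<q_i$. The measure $\hat\mu_M$ charges $\tau_{j_i}$, because $j_i\le N$, and the claim follows.

*(ii)* Put $W=\sum_{j\in I}B_j/F(\tau_j)$. The last row of $A(q)$ has absolute sum at most $W$, so (4) gives $1\le\Lambda W$. Hence $R_M\le r_MW$. Also $|Z^{(M)}-z|\le r_M$ and $\mu(\Theta)\ge W/2$. Therefore
$$|\mu-\hat\mu_M|(\Theta)\le R_M+r_MW\le4r_M\,\mu(\Theta).$$
Normalization at most doubles the relative error, so $|P-\hat P_M|(\Theta)\le8r_M$. This bounds the $L^1$ distance of the densities, which in turn bounds the uniform distance of the distribution functions. The order of $r_M$ is given by Lemma 4(d).

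*(iii)* Fix an integer $t\ge1$. By (14) and Lemma 5, we may restrict to $\{m\le t\}$ at the price of $Ce^{-ct}$. By (13), outside a further event of probability $e^{-ct}$, there are at most $t^{2d+1}$ trials, and hence at most $2d\,t^{2d+1}$ $h$-coins.

Attach to each $h$-coin, in advance and independently, its variable $Y$, a unit Poisson process $\Pi$, and a sequence of group sizes. Use $\Pi(1/u_n)$ as its number of groups. Step 3 is reached only if $1/u_n<Y$, so this number is at most $\Pi(Y)$, which is geometric. A geometric sum of independent geometric variables has an exponential tail. By a union bound, outside an event of probability $Ce^{-ct}$, each of the first $2d\,t^{2d+1}$ coins has $Y\le t$ and uses at most $t$ probes. Apart from the triples generated in step 2 of the coins, the trials then use at most $Ct^{2d+2}$ draws.

Step 2 generates a triple at level $n$ only if $4r_n>u_n>1/Y\ge1/t$. Since $m\le t$, we have $r_n\le t^2R_n/R_t$, so this requires $R_n>R_t/(4t^3)$. By Lemma 4(a), outside an event of probability $Ce^{-t}$, at most $n_t$ triples are generated in this way.

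Finally, Section 4.1 uses at most $t+d$ triples, and $\nu-\nu_0$ has a Poisson number of atoms. Altogether,
$$\mathbb P\big(S>Ct^{1/\gamma},\ \Delta(Q(\mu))\ge\delta\big)\le Ce^{-ct},$$
which is (iii). □

**Proof of Corollary 1.** Here $\Delta(v)=P_0(|K(v)-p|)$ is continuous on the compact set $[0,\infty]$. It equals $p$ at 0 and $1-p$ at $\infty$, and by assumption it has no zero in between. So $\delta_p>0$, and Theorem 1 applies with $\delta=\delta_p$.

In the degenerate case, let $v_0$ be the smallest zero of $\Delta$. Then $G_P(v_0)=p$ almost surely. For rational $v<v_0$ we have $K(v)\le p$ almost everywhere, with strict inequality on a set of positive $P_0$-measure. Since $\int\rho_\omega=\infty$, the process $P$ charges that set almost surely, so $G_P(v)<p$. □

**Proof of Corollary 2.** Stirling's inequality gives
$$v\,k(v;\theta)\le\vartheta_1^{\vartheta_1}e^{-\vartheta_1}/\Gamma(\vartheta_1)\le\sqrt{\vartheta_1/(2\pi)}.$$
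So (A1) holds with $F$ a multiple of $1+\vartheta_1$.

The functions $1$, $K(v)$ and $k(v)$, for $v>0$, are real analytic in $\theta$. A linear relation among finitely many of them that holds $P_0$-almost everywhere therefore holds everywhere. At $\vartheta_1=1$ they become $1$, $1-e^{-\vartheta_2v}$ and $\vartheta_2e^{-\vartheta_2v}$, which are linearly independent. Hence $\Delta(q)>0$ whenever the $q_i\in(0,\infty)$ are distinct and differ from the points $v$ at which $G_P$ is requested.

The quantiles are distinct because $G_P$ is continuous. For a fixed $v$, the equality $Q_{p_i}(G_P)=v$ implies $\mu(K(v)-p_i)=0$. In the series of Lemma 1, almost surely some $j$ has $K(v;\tau_j)\ne p_i$, and its independent mark $\xi_j$ has a density. So this equality has probability zero, which proves (A2).

Now suppose that a compact set $\Theta_0$ contains the supports of $P_0$ and $\nu_0$. Then $K$ is uniformly continuous on $[0,\infty]\times\Theta_0$, so the mixture distribution functions are equicontinuous on $[0,\infty]$. Consequently $Q(\mu)$ stays in a compact subset of $\{0<q_1<\dots<q_b<\infty\}$. When $a=0$, the function $\Delta$ is positive on this subset, and it is continuous by (11). It is thus bounded below there, and Theorem 1(iii) gives the claim. □

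**Proof of Proposition 1.** Let $\Theta=\{1,2,\dots\}\times\{0,1\}$. A dummy uniform coordinate may be added to make $P_0$ non-atomic. Put $U_l=(2^{-l},2^{1-l})$.

The kernel with parameter $(l,0)$ spreads mass $\frac12$ uniformly on $U_l$ and mass $\frac12$ uniformly on $2-U_l$. The kernel with parameter $(l,1)$ is the same, except that its density on $U_l$ is proportional to $v-2^{-l}$. Let $P_0(l,1)=\epsilon_l$ and $P_0(l,0)=2^{-l}-\epsilon_l$, with $0<\epsilon_l\le2^{-l-1}$ to be chosen.

Given a mixing probability, let $W_l$ be its mass on $\{l\}\times\{0,1\}$, let $W_l'$ be its mass at $(l,1)$, and put $T_l=\sum_{l'>l}W_{l'}$. For $v=2^{-l}(1+x)$ with $0<x<1$, the mixture distribution function $G$ satisfies
$$2G(v)=T_l+W_lx-W_l'x(1-x),\qquad 2\{1-G(2-v)\}=T_l+W_lx .$$
Thus $Q_{1/4}\in U_l$ exactly when $T_l<\frac12<T_l+W_l$. In that case $Q_{3/4}\in2-U_l$, and $Q_{1/4}+Q_{3/4}=2$ if and only if $W_l'=0$.

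Under $P$, almost surely no $T_l$ equals $\frac12$, so $Q(P)\in U_l\times(2-U_l)$ for some $l$. At such a point $q$, the vectors $\Psi_q(l,0)$ and $\Psi_q(l,1)$ differ by a nonzero multiple of $(1,0)$, while $\Psi_q(l+1,0)=(\frac14,-\frac14)$. Hence (A2) holds.

Consider the event $E_l=\{Q_{1/4}\in U_l,\ Q_{1/4}+Q_{3/4}\ne2\}$. Under $P$ we have $W_l'>0$ almost surely, so $E_l$ has probability at least $\alpha_l=\mathbb P(W_l>\frac12)$. This number is positive and does not depend on the choice of $(\epsilon_l)$.

The event $E_l$ has the same probability for $P'$, and it forces $P'$ to charge $(l,1)$. Therefore, for every $n$,
$$\alpha_l\le\mathbb P(N'>n)+n\epsilon_l .$$
Choose increasing integers $n_l$ with $\beta_{n_l}\le\alpha_l/2$, and then $\epsilon_l=\min\{2^{-l-1},\alpha_l/(2n_l)\}$. This gives $\mathbb P(N'>n_l)\ge\beta_{n_l}$ for every $l$. □
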